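# How many blocks can Delayed Acceptance afford? A phase transition at the dimension of the parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delayed Acceptance tests a proposed move against one block of data at a time and stops at the first rejection. We determine, up to a logarithm, the best relaxation time that any proposal can give to the unmodified scheme. The setting is a Gaussian location model in dimension $p$, with the sample divided into $d$ equal blocks independently of the observed values. With high probability, the best relaxation time is of exact order $p$ when $d\le(1-\varepsilon)p$ and of exact order $dp$ when $d\ge(1+\varepsilon)p$. We find every exponent in between, including the value $4/3$ in the window $|d-p|\le p^{1/3}$. When $d\ge2p$, one relaxation costs at least order $dp$ passes through the data, whatever the proposal and the ordering of the blocks, against order $p$ for random walk Metropolis without splitting. The lower bound on the relaxation time extends to regular parametric models in the large-sample limit, with $p$ and $d$ fixed.

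**Keywords:** Delayed Acceptance, factorised Metropolis–Hastings, spectral gap, Kashin's theorem, Kac walk

## 1. Introduction

When a likelihood is a product over many observations, most of the work in a Metropolis–Hastings step may go into a proposal that is then discarded. Banterle, Grazian, Lee and Robert (2015), extending Christen and Fox (2005), reduce this waste by writing the acceptance ratio as a product $\rho_1\cdots\rho_d$ and accepting with probability

$$\prod_{j=1}^d\{1\wedge\rho_j(x,y)\}.$$

The factors are tested in turn, and the first failure ends the iteration. For independent data, the natural factors are the likelihood ratios of $d$ blocks, with the prior and proposal ratios attached to one of them.

Each additional factor lowers the acceptance probability. Banterle et al. observe this in a Beta-binomial experiment, and they study two ways of optimising the scheme: tuning the proposal and ranking the blocks. We ask how far these two devices can go when the proposal is arbitrary and both may be designed with full knowledge of the data.

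The answer depends on how $d$ compares with the dimension $p$ of the parameter. Take a Gaussian location model with a flat prior and equal blocks formed independently of the observed values. Let $\tau^*$ be the infimum of the relaxation time over all proposals. We prove the following with high probability over the data, for fixed $\varepsilon>0$ and $1/3\le b<1$.

| Number of blocks | Order of $\tau^*$ | Precision |
|---|---|---|
| $2\le d\le(1-\varepsilon)p$ | $p$ | constant factor |
| $d\approx p-p^{b}$ | $p^{(3-b)/2}$ | factor $\log p$ |
| $\lvert d-p\rvert\le p^{1/3}$ | $p^{4/3}$ | factor $\log p$ |
| $d\approx p+p^{b}$ | $p^{1+b}$ | factor $\log p$ |
| $d\ge(1+\varepsilon)p$ | $dp$ | constant factor |

Thus $0.9p$ blocks need be no worse, in order of magnitude, than two, while $1.1p$ blocks raise the best possible relaxation time from $p$ to $p^2$. The lower bounds also apply to the number of passes through the data under any ordering of the blocks. The loss in doing so is a factor $\log^2d$ in general, and only a constant when $d\ge2p$.

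The reason is geometric. An accepted move changes the vector of block log-likelihoods by $O(1)$ in the $\ell_1$ norm, whereas progress is measured in the $\ell_2$ norm. With fewer blocks than parameters, a proposal can concentrate the change on a few blocks, and the two norms are comparable. With more blocks than parameters, the attainable changes lie in a random subspace that contains no nearly sparse vector.

These results concern the unmodified block scheme. They do not cover clipped factors, control variates or blocks assembled after inspecting the data. The proposals attaining the bounds use all the block means, and their purpose is to establish sharpness.

Section 2 defines the scheme and proves the lower bound. Section 3 constructs the proposals that attain it up to a logarithm, then accounts for early rejection. Section 4 compares the results with earlier work, Section 5 treats regular models and Langevin proposals, and Section 6 concludes.

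## 2. Convergence under an arbitrary proposal

### 2.1 The block scheme

Let $z_1,\dots,z_n$ be independent $\mathcal N(\vartheta_0,I_p)$ observations, divided in advance into $d\ge2$ blocks of equal size. Under a flat prior, the posterior of $x=\sqrt n(\vartheta-\bar z)$ is $\pi=\mathcal N(0,I_p)$. Up to a constant, the negative log-likelihood of block $j$ is

$$U_j(x)=\frac{H(x)}d-g_j\cdot x,\qquad H(x)=\frac{|x|^2}2,\qquad g_j=\frac{Z_j-\bar Z}{\sqrt d}.$$

Here $Z_1,\dots,Z_d$ are the standardised block means. They form the rows of a $d\times p$ matrix $Z$ of independent standard normal variables. For a move from $x$ to $y$, write $h=y-x$ and $\Delta_j=U_j(y)-U_j(x)$.

Let $\mathcal D$ be the class of $\pi$-reversible kernels $\tilde P$ that draw $y$ from some Markov kernel $Q(x,\cdot)$ and accept it with probability

$$\tilde\alpha(x,y)=\beta(x,y)\prod_{j<d}\{1\wedge e^{-\Delta_j}\},\qquad 0\le\beta\le1. \tag{1}$$

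Both $Q$ and $\beta$ may depend on the data. The factor $\beta$ accounts for the last block and the proposal ratio, whether they are tested together or separately.

Define the measure of accepted moves, which is symmetric by reversibility, and the Dirichlet form:

$$M(\mathrm dx,\mathrm dy)=\mathbf 1_{x\ne y}\,\pi(\mathrm dx)Q(x,\mathrm dy)\tilde\alpha(x,y),\qquad \mathcal E(f)=\tfrac12\int\{f(y)-f(x)\}^2\,\mathrm dM .$$

We set

$$\operatorname{Gap}(\tilde P)=\inf_f\frac{\mathcal E(f)}{\operatorname{var}_\pi(f)},\qquad \tau^*=\inf_{\tilde P\in\mathcal D}\frac1{\operatorname{Gap}(\tilde P)} .$$

The rates in the table are summarised by

$$k_0=\max\{|d-p|,\,p^{1/3}\},\qquad w=\begin{cases}\sqrt{p/k_0},&d\le p,\\ k_0,&d>p,\end{cases}\qquad w_-=\max\Big\{1,\frac{w}{\log(e+d/w)}\Big\}.$$

We shall prove that $c\,p\,w_-\le\tau^*\le C\,p\,w$ with high probability.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants. *With high probability* means with probability at least $1-C\exp(-cp^{1/3})$ over $Z$, for every $d\ge2$. We may therefore assume that $p$ exceeds an absolute constant.

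### 2.2 The length of accepted moves

Put $D_\pm=\sum_{j<d}(\Delta_j)_\pm$ and $D=D_++D_-=\sum_{j<d}|\Delta_j|$. The first lemma applies the argument of Caracciolo, Pelissetto and Sokal (1994) to several energies at once. It holds for any target and any potentials $U_j$.

**Lemma 1.** *Every $\tilde P\in\mathcal D$ satisfies $\int D^2\,\mathrm dM\le3$.*

*Proof.* Since $\tilde\alpha\le e^{-D_+}$, we have $\int e^{D_+}\mathrm dM\le1$. By symmetry, the same holds for $D_-$. Now use $e^{D/2}\le(e^{D_+}+e^{D_-})/2$ and $D^2\le16e^{-2}e^{D/2}$. ∎

To remove the quadratic part of the potentials, fix $2\le t\le d-1$. Let $J$ be the orthogonal projection of $\mathbb R^t$ onto $\mathbf 1^\perp$, let $Z_{[t]}$ consist of the first $t$ rows of $Z$, and put $A=d^{-1/2}JZ_{[t]}$. Since $\|Jv\|_1\le2\|v\|_1$,

$$J(\Delta_1,\dots,\Delta_t)^{\mathsf T}=-Ah,\qquad \|Ah\|_1\le2D. \tag{2}$$

If $O$ is an isometry from $\mathbb R^{t-1}$ onto $\mathbf 1^\perp$, then $A=d^{-1/2}OY$, where $Y$ is a $(t-1)\times p$ standard Gaussian matrix.

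### 2.3 Two facts about Gaussian matrices

We use the following bound (Davidson and Szarek, 2001, Theorem II.13). For $a\ge b$, with probability at least $1-2e^{-u^2/2}$, all singular values of an $a\times b$ standard Gaussian matrix lie in

$$[\sqrt a-\sqrt b-u,\ \sqrt a+\sqrt b+u]. \tag{3}$$

A superscript $+$ denotes the Moore–Penrose inverse.

**Lemma 2.** *Let $B$ be either*

*(a) $k^{-1/2}\Gamma$, with $\Gamma$ a $k\times m$ standard Gaussian matrix, or*

*(b) $k^{1/2}Y^+$, with $Y$ an $m\times(m+k)$ standard Gaussian matrix.*

*Let $V\subset\mathbb R^m$ be a fixed subspace of dimension $s\le k/16$. With probability at least $1-2e^{-k/32}$, we have $|v|/2\le|Bv|\le2|v|$ for all $v\in V$.*

*Proof.* Case (a) is (3) with $u=\sqrt k/4$.

In case (b), $|Y^+v|^2=v^{\mathsf T}(YY^{\mathsf T})^{-1}v$. By rotation invariance, take $V$ to be spanned by the first $s$ coordinates. By the Schur complement formula, the corresponding block of $(YY^{\mathsf T})^{-1}$ is the inverse of the Gram matrix of the first $s$ rows of $Y$, projected orthogonally to the other rows. These projections are independent standard Gaussian vectors in dimension $k+s$. By (3) with $u=\sqrt k/4$, the Gram matrix has its spectrum in $[k/4,4k]$. ∎

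The next lemma is the standard passage from restricted isometry to an $\ell_1$ estimate (Candès, Romberg and Tao, 2006).

**Lemma 3.** *Take $B$ as in Lemma 2, with $m=t-1$ and $k\le2t$. Let $s=\lfloor c_0k/\log(e+t/k)\rfloor$ for a small absolute constant $c_0$, and suppose $s\ge1$. With probability at least $1-2e^{-k/64}$, we have $|BO^{\mathsf T}e_j|\le2$ for every $j$, and*

$$|v|\le2|BO^{\mathsf T}v|+5\|v\|_1/\sqrt s\qquad\text{for all }v\in\mathbf 1^\perp. \tag{4}$$

*Proof.* For $c_0$ small, $s\le k/16$ and $\binom ts\le(et/s)^s\le e^{k/64}$. Apply Lemma 2 to the image under $O^{\mathsf T}$ of every $s$-dimensional coordinate subspace. This gives the first assertion.

Write $v=v_0+v_1+\cdots$, where $v_0$ holds the $s$ largest entries in absolute value, $v_1$ the next $s$, and so on. Then $\sum_{i\ge1}|v_i|\le\|v\|_1/\sqrt s$, and

$$|v|=|O^{\mathsf T}v|\le2|BO^{\mathsf T}v_0|+\sum_{i\ge1}|v_i|\le2|BO^{\mathsf T}v|+5\sum_{i\ge1}|v_i|.\qquad∎$$

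### 2.4 The lower bound

The main estimate carries a parameter $\theta$, which will later represent the computing cost.

**Proposition 1.** *With high probability, the following holds simultaneously for all symmetric measures $M$ on $\mathbb R^p\times\mathbb R^p$ whose marginals are at most $\pi$. If $\theta\ge1/d$ and $\int(1+D^2)\,\mathrm dM\le\theta$, then some non-constant polynomial $f$ satisfies*

$$\frac{\mathcal E(f)}{\operatorname{var}_\pi(f)}\le\frac{C\theta}{p\,w_-}.$$

*Proof.* First take $f=\sum_{j<d}U_j=(1-1/d)H+g_d\cdot x$. Its increments are bounded by $D$. Its quadratic and linear parts are uncorrelated, so its variance is at least $p/8$. The ratio is therefore at most $4\theta/p$. This settles the case $d<p/2$, where $w\le\sqrt2$, and every case in which $w_-=1$.

For $d\ge p/2$, we shall choose $t$ with $t-1\ge d/4$ and prove that

$$\int|Ah|^2\,\mathrm dM\le C\theta\,\frac{\log(e+d/w)}{w}. \tag{5}$$

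This suffices. Indeed, $d\|A\|_{\rm HS}^2$ is chi-squared with $(t-1)p$ degrees of freedom, so $\|A\|_{\rm HS}^2\ge p/8$ with high probability. The variances of the coordinates of $Ax$ add up to $\|A\|_{\rm HS}^2$, and their Dirichlet forms add up to half the left side of (5). One coordinate is thus the required $f$.

*Case $d>p+p^{1/3}$.* Take $t=d-1$ and $k=d-p-2$, so that $k\asymp w$. The range of $A$ is a uniformly distributed subspace of $\mathbf 1^\perp$ of codimension $k$. It has the same law as the kernel of $BO^{\mathsf T}$ in $\mathbf 1^\perp$, with $B$ as in Lemma 2(a). By (2) and (4), with high probability,

$$|Ah|\le10D/\sqrt s\quad\text{for all }x,y,\qquad s\ge\frac{cw}{\log(e+d/w)}. \tag{6}$$

Integrating gives (5).

*Case $p/2\le d\le p+p^{1/3}$.* Take $k=\max\{p-d+2,\lceil p^{1/3}\rceil\}$ and $t=p-k+1\le d-1$. Then $w\asymp\sqrt{p/k}$ and $w\le p^{1/3}\le k$.

The matrix $Y$ has size $(p-k)\times p$, and $A^+=\sqrt{d/k}\,BO^{\mathsf T}$ with $B$ as in Lemma 2(b). Let $\Pi=A^+A$ be the projection onto the row space of $A$. Applying (4) to $v=Ah$ gives, with high probability,

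$$|Ah|^2\le C\frac kp|\Pi h|^2+C\frac{\log p}kD^2. \tag{7}$$

We bound the first term by stationarity. Put $\Xi(x)=\|(A^+)^{\mathsf T}x\|_\infty^2$. The symmetry of $M$ and (2) give

$$\int|\Pi h|^2\mathrm dM=-2\int\langle\Pi x,h\rangle\,\mathrm dM=-2\int\langle(A^+)^{\mathsf T}x,Ah\rangle\,\mathrm dM\le4\Big(\theta\int\Xi\,\mathrm dM\Big)^{1/2}.$$

Under $\pi$, each coordinate of $(A^+)^{\mathsf T}x$ is centred normal with variance at most $\sigma^2=4d/k$, by Lemma 3. Hence $\pi(\Xi>\sigma^2u)\le2pe^{-u/2}$. Splitting at $u=4\log p$, and using $\theta\ge1/d\ge1/(2p)$,

$$\int\Xi\,\mathrm dM\le\sigma^2(4\theta\log p+4/p)\le C\theta\,\frac pk\log p .$$

Substitution in (7) yields

$$\int|Ah|^2\mathrm dM\le C\theta\Big(\sqrt{\frac{k\log p}p}+\frac{\log p}k\Big)\le C\theta\,\frac{\log p}w .$$

Since $d/w\ge p^{2/3}/2$, this is (5). ∎

Lemma 1 allows $\theta=4$ for every kernel in $\mathcal D$, which proves our first result.

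**Theorem 1.** *In the model of Section 2.1, with high probability, $\tau^*\ge c\,p\,w_-$.*

**Remark 1.** Jensen's inequality for the spectral measure shows that the integrated autocorrelation time of $f$ is at least $2\operatorname{var}_\pi(f)/\mathcal E(f)-1$. For $d\ge p/2$ and $w_->1$, the function found above is linear. The bound then concerns the estimation of a posterior mean.

## 3. Optimisation

### 3.1 Proposals attaining the bound

Call $Q$ *symmetric* if it is reversible for Lebesgue measure. Its proposal ratio is then 1, and Delayed Acceptance uses $\tilde\alpha=\prod_{j\le d}\{1\wedge e^{-\Delta_j}\}$. This kernel belongs to $\mathcal D$, since $\pi(x)\tilde\alpha(x,y)$ is symmetric in $(x,y)$. Moreover,

$$\tilde\alpha(x,y)\ge e^{-\nu(h)}\Big\{1\wedge\frac{\pi(y)}{\pi(x)}\Big\},\qquad \nu(h):=\sum_{j\le d}|g_j\cdot h|\le\frac{2\|Zh\|_1}{\sqrt d}. \tag{8}$$

Mixing symmetric proposals averages their Dirichlet forms.

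Norms and inner products of functions refer to $L^2(\pi)$. This space is the orthogonal sum of the spaces $\mathcal H_n$ of Hermite polynomials of total degree $n$. We identify $\mathcal H_n$ with the symmetric tensors of order $n$.

Away from $d=p$, it is enough to move along lines.

**Lemma 4.** *For any random unit vector $u$, there is a symmetric proposal for which*

$$\operatorname{Gap}(\tilde P)\ge c\,\lambda_{\min}\Big(\mathbb E\,\frac{uu^{\mathsf T}}{1+\nu(u)^2}\Big).$$

*Proof.* Propose $h=\sigma\xi u$, with $\xi\sim\mathcal N(0,1)$ and $\sigma^{-2}=1+\nu(u)^2$. Then $e^{-\nu(h)}\ge e^{-|\xi|}\ge e^{-(1+\xi^2)/2}$. By (8), the moves along each line dominate $(2e)^{-1/2}$ times those of random walk Metropolis for $\mathcal N(0,1)$ with proposal variance $\sigma^2/2$.

For proposal variance $v$, that chain has gap at least $cve^{-2v}$ (Andrieu et al., 2024, Theorem 1). Therefore

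$$\mathcal E(f)\ge c\,\mathbb E\{\sigma^2\langle f,(I-T_u)f\rangle\},$$

where $T_u$ integrates out the direction $u$. On $\mathcal H_n$, $n\ge1$,

$$T_u=(I-uu^{\mathsf T})^{\otimes n}\preceq(I-uu^{\mathsf T})\otimes I\otimes\cdots\otimes I .$$

Averaging over $u$ concludes the proof. ∎

Near $d=p$, we must refresh many directions at once while changing $H$ by only $O(1)$. Some further notation is needed.

For a vector $a$, let $\partial_a$ be the directional derivative and $\partial_a^*=a\cdot x-\partial_a$ its adjoint. For a subspace $F$, let $P_F$ be the orthogonal projection onto it and $\nabla_F=P_F\nabla$. Sums over $a\in F$ run over an orthonormal basis of $F$. The operator $N_F=\sum_{a\in F}\partial_a^*\partial_a$ preserves $\mathcal H_n$. It lies between $0$ and $n$ there, and equals $n$ when $F=\mathbb R^p$. Also,

$$\langle f,N_Ff\rangle=\|\nabla_Ff\|^2,\qquad \sum_{a\in F}\|\partial_a^*f\|^2=\dim F\,\|f\|^2+\|\nabla_Ff\|^2. \tag{9}$$

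Finally, $S_F$ averages a function over the orthogonal group of $F$. It is an orthogonal projection and preserves each $\mathcal H_n$.

> **Algorithm 1: shell proposal in a subspace $F$ of dimension $s\ge2$.**
> Keep the component of $x$ orthogonal to $F$ fixed. Within $F$, let $A_j=\{j\le H<j+1\}$ and $B_j=A_j\cup A_{j+1}$, for $j\ge0$.
>
> 1. Choose a parity uniformly. Find the $j$ of that parity with $P_Fx\in B_j$, and stay put if there is none.
> 2. If $j<s$, redraw $P_Fx$ uniformly in $B_j$.
> 3. If $j\ge s$, keep the direction of $P_Fx$ and redraw its length $\varrho$ within $B_j$, with density proportional to $\varrho^{s-1}$.

Each step samples a conditional distribution of Lebesgue measure, so this proposal is symmetric.

**Lemma 5.** *Suppose $\nu(u)\le L|u|/\sqrt s$ for all $u\in F$. With the proposal of Algorithm 1,*

$$\|(I-S_F)f\|^2+\langle f,\{1\wedge (N_F/s)\}f\rangle\le C_L\,\mathcal E(f),$$

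*where $C_L$ depends only on $L$.*

*Proof.* All terms are integrals over the translates of $F$, so we work on one translate, identified with $\mathbb R^s$.

Every proposed move has $|h|\le4\sqrt s$ and changes $H$ by at most 2. By (8), it is accepted with probability at least $e^{-2-4L}$. The Gaussian density varies by at most a factor $e^2$ on $B_j$. It follows that $\sum_jV_j\le C_L\mathcal E(f)$, where

$$V_j=\begin{cases}\pi(B_j)\operatorname{var}(f\mid B_j),&j<s,\\ \pi(B_j)\,\mathbb E_\omega\operatorname{var}(f\mid B_j,\omega),&j\ge s,\end{cases}$$

and $\omega=x/|x|$ is the direction, which is independent of $H$.

Let $q_j=\pi(A_j)$. Since $H$ has density proportional to $v^{s/2-1}e^{-v}$, we have $q_{j+1}\ge q_j/e$ for all $j$, and $q_{j+1}\le e^{-1/2}q_j$ for $j\ge s$. Let $m_j$ be the mean of $f$ on $A_j$. For $j<s$, decomposing the variance gives

$$V_j\ge\int_{A_j}(f-m_j)^2\mathrm d\pi+\int_{A_{j+1}}(f-m_{j+1})^2\mathrm d\pi+\frac{q_j}4(m_{j+1}-m_j)^2 .$$

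Let $\phi$ interpolate linearly the points $(j,m_j)$ for $0\le j\le s$, and equal $m_s$ beyond $s$. Put $G=\phi(H)$. On $A_j$ with $j<s$,

$$|G-m_j|\le|m_{j+1}-m_j|,\qquad |\nabla G|^2\le2s(m_{j+1}-m_j)^2 .$$

The integral of $(f-G)^2+|\nabla G|^2/s$ over $\{H<s\}$ is thus at most $C\sum_jV_j$.

For $j\ge s$, let $a_j(\omega)$ be the mean of $f$ on $A_j$ given $\omega$. The same decomposition gives

$$V_j\ge\int_{A_j}(f-a_j)^2\mathrm d\pi+\frac{q_{j+1}}2\,\mathbb E_\omega(a_{j+1}-a_j)^2 .$$

The geometric decay of $q_j$ implies

$$\sqrt{q_j}\,|a_j-a_s|\le\sum_{i=s}^{j-1}e^{-(j-1-i)/4}\sqrt{q_{i+1}}\,|a_{i+1}-a_i| .$$

By Young's convolution inequality, $\sum_{j\ge s}q_j\mathbb E_\omega(a_j-a_s)^2\le C\sum_jV_j$. By Jensen's inequality,

$$\sum_{j\ge s}q_j\mathbb E_\omega(a_s-m_s)^2\le Cq_s\mathbb E_\omega(a_s-m_s)^2\le CV_{s-1}.$$

Since $G=m_s$ on $\{H\ge s\}$, these bounds together give

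$$\|f-G\|^2+\|\nabla G\|^2/s\le C\sum_jV_j .$$

The function $G$ is radial, so $\|(I-S_F)f\|\le\|f-G\|$. The operator $1\wedge(N_F/s)$ is bounded by both $I$ and $N_F/s$, so its quadratic form at $f$ is at most $2\|f-G\|^2+2\|\nabla G\|^2/s$. ∎

Rotations conserve $H$, so they cannot simply be treated as Gibbs updates. The next lemma shows that they perform as well, up to a constant and down to relaxation time $p$, provided all the subspaces share a common part $R$ that can absorb energy.

**Lemma 6.** *Let $R$ be a subspace of dimension $r\ge1$. Let $F\supset R$ be a random subspace of dimension at most $3r$, with $\mathbb EP_F\succeq\lambda I$ for some $\lambda\le1/p$. Then*

$$\lambda\operatorname{var}_\pi(f)\le C\Big[\mathbb E\|(I-S_F)f\|^2+\langle f,\{1\wedge(N_R/r)\}f\rangle\Big].$$

*Proof.* All the operators preserve each $\mathcal H_n$, so take $f\in\mathcal H_n$ with $n\ge1$. Write $f'=S_Ff$ and $f''=f-f'$.

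*Case $n\ge r$.* By invariance, $\|\partial_af'\|$ is the same for all unit vectors $a\in F$. Hence $\|\nabla_Ff'\|^2\le3\|\nabla_Rf'\|^2$. Since $\|\nabla f''\|^2=n\|f''\|^2$, the triangle inequality gives

$$\|\nabla_Ff\|^2\le C\big(\|\nabla_Rf\|^2+n\|f''\|^2\big).$$

The mean of the left side is at least $\lambda n\|f\|^2$. Divide by $n$, and note that $N_R/n\preceq1\wedge(N_R/r)$ on $\mathcal H_n$.

*Case $n<r$.* Consider the generators of rotations

$$L_{ab}=\partial_a^*\partial_b-\partial_b^*\partial_a=(a\cdot x)\partial_b-(b\cdot x)\partial_a .$$

They annihilate $f'$ when $a\in F$ and $b\in R$. By (9),

$$\sum_{a\in F,\,b\in R}\|L_{ab}f\|^2=\sum_{a\in F,\,b\in R}\|L_{ab}f''\|^2\le2\{(3r+n)+(r+n)\}\,n\|f''\|^2\le12rn\|f''\|^2 .$$

The map $a\mapsto\sum_{b\in R}\|L_{ab}f\|^2$ is a nonnegative quadratic form, and the left side is its trace on $F$. Averaging over $F$ gives

$$\lambda\sum_{a\in\mathbb R^p,\,b\in R}\|L_{ab}f\|^2\le12rn\,\mathbb E\|f''\|^2 .$$

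In the other direction, two more applications of (9) give

$$rn\|f\|^2\le\sum_{a\in\mathbb R^p,\,b\in R}\|\partial_b^*\partial_af\|^2\le2\sum_{a\in\mathbb R^p,\,b\in R}\|L_{ab}f\|^2+2(p+n)\|\nabla_Rf\|^2 .$$

Since $n<r\le p$ and $\lambda p\le1$, we obtain

$$\lambda\|f\|^2\le24\,\mathbb E\|f''\|^2+4\langle f,N_Rf\rangle/r .$$

Finally, $N_R/r=1\wedge(N_R/r)$ on $\mathcal H_n$ in this case. ∎

For $R\subset F$ with $s=\dim F\le3r$, the operators $N_R\preceq N_F$ commute. Hence $1\wedge(N_R/r)\preceq3\{1\wedge(N_F/s)\}$. Suppose that $F$ is as in Lemma 6, has dimension at least 2, and satisfies the condition of Lemma 5 with an absolute constant $L$. Drawing $F$ and running Algorithm 1 then gives

$$\operatorname{Gap}(\tilde P)\ge c\lambda. \tag{10}$$

**Theorem 2.** *In the model of Section 2.1, with high probability, there is a symmetric proposal for which $\operatorname{Gap}(\tilde P)\ge c/(pw)$. In particular, $\tau^*\le C\,p\,w$.*

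*Proof.* Suppose first that $d\ge3p/2$. By (3), $\|Z\|_{\rm op}\le3\sqrt d$ with high probability, so $\nu(u)\le6\sqrt d$ for every unit vector $u$. Lemma 4 with a uniformly chosen coordinate direction gives a gap of at least $c/(dp)$. This suffices because $w\ge d/3$.

Now let $d<3p/2$. Put $k=\lceil k_0\rceil$ and $t=p-k$. If $d\le p-p^{1/3}$, then $t=d$. Otherwise $0<d-t\le2k$. Define

$$r=\begin{cases}\big\lceil\sqrt{p/k}\,/32\big\rceil,&t=d,\\ \big\lceil p/(32k^2)\big\rceil,&t<d.\end{cases}$$

Since $k^3\ge p$, we have $r\le k/16$.

In this proof, let $Y=Z_{[t]}$, and let $Y'$ consist of the remaining rows of $Z$. The kernel $K$ of $Y$ has dimension $k$. The vectors $y_j=Y^+e_j$ are orthogonal to $K$ and satisfy $Yy_j=e_j$. Partition $\{1,\dots,t\}$ into $\lceil t/r\rceil$ groups $S$ of size at most $r$, and put $E_S=\operatorname{span}(y_j:j\in S)$.

With high probability, the following hold for every group:

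- $\|Y\|_{\rm op}\le3\sqrt p$, by (3).
- The Gram matrix of $(y_j)_{j\in S}$ has its spectrum in $[1/(4k),4/k]$, by Lemma 2(b).
- $Y'$ has operator norm at most $4\sqrt k$ on $K\oplus E_S$, by (3) conditionally on $Y$.

The union bound is over at most $p$ groups, each failing with probability at most $Ce^{-ck}$.

For $u\in K\oplus E_S$, these properties give $\|Yu\|_1\le2\sqrt{rk}\,|u|$ and $\|Y'u\|_1\le6k|u|$. Hence

$$\nu(u)\le\begin{cases}C\sqrt{rk/d}\;|u|,&t=d,\\ Ck|u|/\sqrt d,&t<d.\end{cases} \tag{11}$$

They also give

$$\sum_SP_{E_S}\succeq\frac k4\sum_{j\le t}y_jy_j^{\mathsf T}=\frac k4Y^+(Y^+)^{\mathsf T}\succeq\frac k{36p}(I-P_K). \tag{12}$$

Fix an orthonormal basis of $K$. Three cases remain.

*Case $d\le p/2$.* Here $t=d$, $r=1$ and $k\ge p/2$. Choose $u$ with probability $1/2$ uniformly among the $d$ vectors $y_j/|y_j|$, and otherwise uniformly in the basis of $K$. The former have $1+\nu(u)^2\le Cp/d$, and the latter have $\nu(u)=0$. Lemma 4 and (12) give a gap of at least $c/p$.

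*Case $p+\sqrt p\le d<3p/2$.* Again $r=1$, and now $k=w$. Choose $u$ uniformly among the $t$ vectors $y_j/|y_j|$ and the $k$ basis vectors of $K$. All $p$ of them have $1+\nu(u)^2\le Ck^2/p$. Lemma 4 and (12) give a gap of at least

$$c\cdot\frac1p\cdot\frac p{k^2}\cdot\frac kp=\frac c{pw}.$$

*Case $p/2<d<p+\sqrt p$.* If $t=d$, then $r\asymp\sqrt{p/k}=w$. If $t<d$, then $r\asymp p/k^2$ and $k\asymp w$. In both situations $rk/p\asymp1/w$, and (11) reads $\nu(u)\le C|u|/\sqrt r$.

Fix an $r$-dimensional subspace $R\subset K$. Draw a group $S$ and a basis vector $e$ of $K$ uniformly, and set

$$F=R+E_S+\operatorname{span}(e).$$

Then $2\le\dim F\le3r$, and $P_F\succeq P_{E_S}+ee^{\mathsf T}$. There are at most $2p/r$ groups, so (12) gives

$$\mathbb EP_F\succeq\frac{rk}{72p^2}(I-P_K)+\frac1kP_K\succeq\frac c{pw}I .$$

Taking $c\le1$ ensures that $\lambda=c/(pw)\le1/p$, and (10) completes the proof. ∎

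**Remark 2.** At $d=p$, no symmetric random walk attains the exponent $4/3$. For such a proposal, reversibility bounds $\tilde\alpha$ by the Metropolis probability. For a fixed increment $h$, the mean of that probability under $\pi$ is $2\Phi(-|h|/2)$, so $\int|h|^2\mathrm dM\le C$.

The derivation of (7) also applies with $k=\lceil\sqrt{p\log p}\,\rceil$. It gives $\int|Ah|^2\mathrm dM\le C\sqrt{(\log p)/p}$. With high probability, every symmetric random walk thus has relaxation time at least $cp^{3/2}/\sqrt{\log p}$.

### 3.2 Ordering the blocks

A long relaxation time might be offset by cheap iterations. We therefore allow the tests in (1) to be performed in any order, chosen from the data, the pair $(x,y)$ and independent randomness. The ordering rule may know all the $\Delta_j$ in advance, and testing $\beta$ is free.

Let $\kappa$ be the stationary mean number of blocks evaluated per iteration, divided by $d$. Each iteration is charged for at least one block, so $\kappa\ge1/d$. The ratio $\kappa/\operatorname{Gap}(\tilde P)$ is the number of passes through the data per relaxation time.

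**Theorem 3.** *In the model of Section 2.1, with high probability, every $\tilde P\in\mathcal D$ and every such ordering satisfy*

$$\frac\kappa{\operatorname{Gap}(\tilde P)}\ge\frac{c\,p\,w_-}{\log^2d}.$$

*If $d\ge2p$, they also satisfy $\kappa/\operatorname{Gap}(\tilde P)\ge c\,dp$.*

*Proof.* Let $T_i$ be the sum of the $i$ largest values of $(\Delta_j)_+$, $j<d$. Given $(x,y)$, the $(i+1)$th block test is reached with probability at least $\beta e^{-T_i}$. Since $\tilde\alpha=\beta e^{-D_+}$,

$$\kappa\ge\int\psi\,\mathrm dM,\qquad \psi(x,y)=\frac1d\sum_{i=0}^{d-2}e^{D_+-T_i}.$$

We have $\psi\ge1/2$ and $\psi\ge e^{D_+}/d$. Thus $M$ has mass at most $2\kappa$, and symmetry gives $\int e^{D/2}\mathrm dM\le d\kappa$. Considering separately $D\le4\log d$ and $D>4\log d$ shows that

$$D^2\le16\log^2d+9e^{D/2}/d .$$

Proposition 1 therefore applies with $\theta=C\kappa\log^2d$, which proves the first claim.

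If $d\ge2p$, then (6) holds with $s\ge cd$. Let $v=(\Delta_j)_{j<d}$. By (2) and (6), its projection onto $\mathbf 1^\perp$ has norm at most $CD/\sqrt d$. Its projection onto $\mathbf 1$ has norm at most $D/\sqrt{d-1}$. Hence

$$T_i\le\sqrt i\,|v|\le CD\sqrt{i/d},$$

which is at most $D/4$ for all $0\le i\le cd$. The same holds for the reversed move. Since $\max(D_+,D_-)\ge D/2$,

$$\psi(x,y)+\psi(y,x)\ge ce^{D/4}\ge c(1+D^2).$$

Proposition 1 now applies with $\theta=C\kappa$, and $w_-\asymp d$. ∎

Theorem 2 shows that the second bound is sharp, because an iteration costs at most one pass. Random walk Metropolis on the undivided target, with proposal variance $1/p$, has a gap of order $1/p$ (Andrieu et al., 2024, Theorem 1). For $d\ge2p$, the best Delayed Acceptance scheme in $\mathcal D$ is thus more expensive than this baseline by a factor of order $d$.

## 4. Relation with earlier results

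### 4.1 Delayed Acceptance and factorised filters

Banterle et al. (2015) compare Delayed Acceptance with Metropolis–Hastings for a given proposal, and show that geometric ergodicity can be lost. Sherlock and Lee (2022) give conditions under which variance bounding is inherited. Sherlock, Thiery and Golightly (2021) derive scaling limits for two-stage random walk algorithms. The same acceptance rule is known in physics as the factorised Metropolis filter (Michel, Kapfer and Krauth, 2014).

Cornish et al. (2019, Section 3) argue heuristically that using one factor per observation forces steps of size $1/n$, and they avoid this with control variates. In our model, Theorems 1 and 3 establish the resulting slow-down for all proposals and orderings, with its dependence on the dimension.

Zhang, Cooper and De Sa (2020) bound from below the batch size of exact minibatch algorithms that guarantee a fixed fraction of the Metropolis–Hastings gap. Their class of algorithms is wider than ours, but their target and proposal are constructed as a worst case. Here the data are typical and the proposal is the best possible.

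### 4.2 Bounds valid for all proposals

The closest precedent is Caracciolo, Pelissetto and Sokal (1994). For any proposal reversible with respect to a reference measure, they bound the autocorrelation time from below by a multiple of the variance of the relative energy.

In our model, a signed sum of the $U_j$ has variance $O(p+d)$ with high probability, by (3). Applying their argument to one such sum therefore gives at most this order. The rates $dp$ and $p^{4/3}$ come from the joint geometry of the potentials. We know of no earlier determination of the optimum over proposals, or of the transition at $d=p$.

### 4.3 Random sections and Kac walks

The geometric estimate behind (6) is the theorem of Kashin (1977) and Garnaev and Gluskin (1984) on random sections of the $\ell_1$ ball. That theorem alone gives nothing when $d\le p$, where we also need the stationarity argument following (7).

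The Hermite computation in Lemma 4 is classical for Gaussian Gibbs samplers (Amit, 1996). The combination of energy-conserving rotations and a reservoir in Lemma 6 is related to the thermostated Kac models of Bonetto, Loss and Vaidyanathan (2014) and Tossounian and Vaidyanathan (2015). Those models use pairs of coordinates, while our construction needs general, non-orthogonal subspaces.

## 5. Examples

### 5.1 Logistic regression and other regular models

Fix $p$ and $d$, and let the sample size $n$ grow, with equal blocks formed in advance. Use the coordinate $x=\sqrt n\,\mathcal I^{1/2}(\vartheta-\hat\vartheta_n)$, where $\mathcal I$ is the Fisher information and $\hat\vartheta_n$ the maximum likelihood estimator. Let $\pi_n$ be the posterior, and let $U_j^n$ be the block potentials, assumed continuous and normalised to vanish at 0. Define $\tau_n^*$ as in Section 2.1, with the prior ratio included in $\beta$.

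**Condition 1.** The tuple $(\pi_n,U_1^n,\dots,U_{d-1}^n)$ converges in distribution to $(\pi,U_1,\dots,U_{d-1})$, with the weak topology on measures and locally uniform convergence of functions.

In regular models, this follows from the Bernstein–von Mises theorem, a second-order Taylor expansion and the central limit theorem for the block scores (van der Vaart, 1998, Chapters 5 and 10). It holds, for instance, for a correctly specified logistic regression with bounded i.i.d. covariates of nonsingular second moment and a continuous positive prior density.

**Proposition 2.** *Under Condition 1, with $\mathbb P$ denoting inner probability,*

$$\liminf_{n\to\infty}\mathbb P(\tau_n^*\ge c\,p\,w_-)\ge1-C\exp(-cp^{1/3}).$$

*Proof.* Consider a deterministic sequence of targets and potentials converging to a Gaussian instance for which Proposition 1 holds. Take any kernels $\tilde P_n$ of the form (1), reversible for $\pi_n$.

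The symmetric measures $\pi_n(\mathrm dx)\tilde P_n(x,\mathrm dy)$ are tight. Every limit point $M$ is symmetric with marginals $\pi$. By Lemma 1 and locally uniform convergence, $\int D^2\mathrm dM\le3$. Proposition 1 supplies a polynomial $f$ whose Rayleigh quotient for $M$ is at most $C/(pw_-)$.

Truncating $f$ at a high level does not increase its Dirichlet form and retains at least half its variance. The truncated function is bounded and continuous, so its Rayleigh quotients converge along the subsequence. Thus $\limsup_n\operatorname{Gap}(\tilde P_n)\le2C/(pw_-)$.

It follows that $\tau^*\ge pw_-/(3C)$ on a neighbourhood of each such Gaussian instance. The portmanteau theorem, applied to the union of these open neighbourhoods, concludes the proof. ∎

The logistic experiment of Banterle et al. selects its first block from the data and clips the corresponding factor. It falls outside this proposition, whose obstruction applies when those two steps are omitted.

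### 5.2 Langevin proposals

For their Langevin example, Banterle et al. test the posterior ratio first and the proposal ratio second. They calibrate this scheme through the usual $p^{1/3}$ scaling of the Metropolis adjusted Langevin algorithm.

Lemma 1, applied to the single potential $U=-\log\pi$, gives $\mathcal E(U)\le3/2$ for this split. This is the Caracciolo–Pelissetto–Sokal bound, up to its constant. For an i.i.d. product target whose marginal log-density has finite positive variance, $\operatorname{var}_\pi(U)$ is proportional to $p$. By Remark 1, the autocorrelation time of $U$ is then at least of order $p$, whatever the step size or metric. The split may still save derivative evaluations, but it does not retain the $p^{1/3}$ time scale.

## 6. Conclusion

For the Gaussian location model with blocks formed in advance, Theorems 1 and 2 give, with high probability,

$$c\,p\,\max\Big\{1,\frac w{\log(e+d/w)}\Big\}\le\tau^*\le C\,p\,w\qquad\text{for every }d\ge2 .$$

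The bounds agree up to a constant when $d/p$ stays away from 1. A factor of at most $C\log p$ remains otherwise, and we have not determined the exact logarithmic correction.

Once there are twice as many blocks as parameters, no proposal and no ordering prevents a loss of order $d$ against random walk Metropolis. Any gain in that regime has to come from changing the factors themselves, by merging, balancing or clipping them, or by subtracting control variates.
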